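# The random matrix ramp in spin correlation functions of local Floquet circuits with polynomially large local dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

**We derive the late-time ramp of ensemble-averaged spin correlation functions in a class of Floquet circuits that includes spatially local ones. Each of $L$ sites carries a spin and a $q$-state colour, and spin-controlled Haar gates act on neighbouring colours. We assume that the Markov chain defined by the spin gates is mixing, and that $q$ exceeds a fixed power of $L$, of the mixing constants and of the time. For observables diagonal in the spins, we determine the correlator up to an error $N^{-5/2}$, where $N$ is the Hilbert space dimension. It is the sum of a decaying part, a constant, and the ramp of the spectral form factor multiplied by a Green–Kubo sum. This holds with and without time-reversal symmetry, and uses no hypothesis on eigenvectors. For the boundary spin of a diffusive XY chain without time reversal, we compute the ramp coefficient and the dip time. In that chain the constant exceeds $N^{-2}$ by a factor exponential in $L$. The plateau lies beyond the times we reach.**

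## 1 Introduction

Level repulsion is visible in real time as the linear growth, or *ramp*, of the Spectral Form Factor (SFF). Bouverot-Dupuis, Pappalardi, Kurchan, Polkovnikov and Foini [1] argued that the same ramp appears in the averaged autocorrelation function of a local observable whose mean does not depend on energy. For a Floquet system of dimension $N$, well before the Heisenberg time, their prediction reads

$$
\overline C(t)\simeq \Gamma_{\rm d}(t)+\Big(\frac2\beta-1\Big)\frac{\chi}{N}+\frac2\beta\,\frac{\chi\,t}{N^2},\qquad \chi=\sum_{j\in\mathbb Z}\Gamma_{\rm d}(j). \tag{1}
$$

Here $\Gamma_{\rm d}$ is the decaying physical correlator and $\beta=1,2$ is the Dyson index. The Green–Kubo sum $\chi$ is, up to normalisation, the zero-frequency value $f^2(0)$ of the smooth function in the Eigenstate Thermalisation Hypothesis (ETH). The argument assumes the ETH, random matrix level statistics, and the decoupling of eigenvalues from eigenvectors. Ref. [1] closes by asking how locality and hydrodynamic transport affect this picture, and in particular the dip time.

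Eq. (1) is harder to derive than the ramp of the SFF. In a chain of $L$ sites of large dimension $q$, the ramp of the SFF is the leading term of the $1/q$ expansion. The ramp in Eq. (1) appears only at order $q^{-2L}$. One must control the late-time behaviour of all the preceding orders, although single diagrams need not decay and the number of orders grows with the system.

In this work we do so for a Floquet circuit of spins coupled to $q$-state colours. We require the Markov chain induced on the spins to be mixing, and $q$ to exceed a fixed power of $L$, of the mixing constants and of $t$. In our examples, $O(\log L)$ qubits per site suffice to follow the correlator past its dip. For observables diagonal in the spins, Theorem 1 proves Eq. (1) in both symmetry classes, with one additional constant $B_q/N^2$. Theorem 2 treats the boundary spin of a chain with conserved magnetisation and $\beta=2$. There $\chi\simeq(2L-1)/3$, the dip time is asymptotically $(2L^2/\pi^2)\ln N$, and $B_q$ is exponentially large in $L$.

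Ramps in correlation functions have been discussed through random matrices, the ETH and gravity [2–5], and a shifted ramp is known for the partial SFF [6]. The closest work on circuits is that of Yoshimura, Garratt and Chalker [7]. They compute autocorrelation functions of the random phase model at leading order in $1/q$, and find an onset time proportional to $L\ln q$ for the ramp within a diagonal approximation. Stanford and Yang [8] recently predicted from gravity a non-universal constant correction to the ramp, which they relate to fluctuations of one-point functions. Our $B_q$ is a microscopic instance of it.

Our model is a variant of those in Refs. [9–11]. Ref. [11] computes the SFF at $q=\infty$ in the presence of a conserved charge, and the ramp of the SFF has been proved in other local models [12, 13]. To our knowledge, the ramp of a local autocorrelation function has not previously been proved in a spatially local many-body system.

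Section 2 recalls the circular ensembles and derives identities that hold for every unitary matrix. Section 3 states the main theorem, proves it by combining these identities with the $1/q$ expansion, and applies it to the XY chain.

## 2 Random Matrix Floquet operators

### 2.1 Two-time correlations and SFF in the circular ensembles

Let $U$ be an $N\times N$ unitary matrix and $A$ a traceless Hermitian matrix. For $\beta=1$, both are required to be symmetric. We put

$$\nu=2/\beta\in\{1,2\},\qquad \epsilon=\nu-1\in\{0,1\},$$

and define

$$
C(t)=\frac1N{\rm Tr}(AU^tAU^{-t}),\quad K_t=|{\rm Tr}\,U^t|^2,\quad Y_t=|{\rm Tr}\,AU^t|^2,\quad \Phi_t=\sum_{|j|<t}C(j).
$$

Note that $C(-t)=C(t)$, and that the normalised SFF is $K_t/N^2$. An overline denotes the ensemble average, and a star denotes entrywise complex conjugation.

In the circular ensembles, eigenvectors are independent of eigenvalues. At fixed $t\ge1$ and bounded $A$, this gives the familiar formula

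$$
\overline C(t)=C(0)\Big[\frac\epsilon N+\frac{\nu t-\nu-\epsilon}{N^2}\Big]+O(N^{-3}). \tag{2}
$$

We use it only for comparison, since a local circuit has no such independence.

### 2.2 Identities valid for every unitary matrix

For Hermitian $H$, let $\partial_H$ be the derivative at $s=0$ along $U\mapsto e^{isH}U$ if $\beta=2$, and along $U\mapsto e^{isH}Ue^{isH^T}$ if $\beta=1$. Summing over a basis with ${\rm Tr}(HH')=\delta_{HH'}$, define the Laplacian

$$\mathcal L=-\frac1{2\nu N}\sum_H\partial_H^2 .$$

The relation $\sum_H H_{ab}H_{cd}=\delta_{ad}\delta_{bc}$ gives its action on a product of traces of words in $U$, $U^{-1}$ and $A$. This is the classical cut-and-join rule (see [14] for $\beta=2$). Each letter $U^{\pm1}$ contributes $\frac12(1+\epsilon/N)$ times the product. Each unordered pair of such letters contributes $1/N$ times the product, after the replacement

$$
U^{\pm1}_{ab}U^{\pm1}_{cd}\to U^{\pm1}_{ad}U^{\pm1}_{cb}+\epsilon\,U^{\pm1}_{ac}U^{\pm1}_{bd},\qquad
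U_{ab}U^{-1}_{cd}\to-\delta_{ad}\delta_{cb}-\epsilon\,\delta_{ac}\delta_{bd}. \tag{3}
$$

Call a trace *neutral* if it contains as many letters $U$ as $U^{-1}$. Let $\mathcal F_s$ be the span, with coefficients independent of $N$, of the expressions

$$N^{-i}\,{\rm Tr}\,w_1\cdots{\rm Tr}\,w_r\quad\text{with}\quad i-\#\{\text{neutral traces}\}\ge s .$$

Thus $C(t)$, $K_t$ and $Y_t$ belong to $\mathcal F_0$ for $t\ge1$. A replacement (3) splits a trace, joins two traces, or rearranges one. It raises the number of neutral traces by at most one, so $\mathcal L\mathcal F_s\subset\mathcal F_s$.

We now correct $C(t)$ so that it becomes an approximate generalised eigenfunction of $\mathcal L$. Set $\widetilde Y_k=Y_k-\nu\Phi_k$ and

$$
\Psi_t=2\sum_{k=1}^{t-1}\widetilde Y_k+\sum_{|j|<t}\big[\nu(t-2|j|-1)-\epsilon(2t-1)\big]C(j),\qquad
F_t=C(t)-\frac{\epsilon\,\Phi_t}{N}-\frac{\Psi_t}{N^2}. \tag{4}
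$$

**Lemma 1.** *For every $t\ge1$,*

$$(\mathcal L-t)(K_t-\nu t)\in\mathcal F_1,\qquad(\mathcal L-t)\widetilde Y_t\in\mathcal F_1,\qquad(\mathcal L-t)^5F_t\in\mathcal F_3 .$$

*Proof.* Put $\lambda=t+\epsilon t^2/N$ and $\Sigma_t=\sum_{|j|<t}(t-|j|)C(j)$. For $0<k<t$, put $E_k={\rm Tr}(U^k)\,{\rm Tr}(AU^{t-k}AU^{-t})$. Rule (3) gives exactly

$$
(\mathcal L-\lambda)C(t)=-\frac\epsilon N\Sigma_t+\frac{R_t}{N^2},\qquad R_t=\sum_{k=1}^{t-1}(t-k)(E_k+E_k^*-2Y_k). \tag{5}
$$

Indeed, two equal letters at distance $k$ produce $E_k$ or $E_k^*$, and their $\epsilon$-term reproduces $C(t)$. Two opposite letters produce a $Y_k$, with $Y_0=0$, and their $\epsilon$-terms add up to $\Sigma_t$.

Modulo $\mathcal F_1$, only replacements that create a neutral trace contribute. Hence

$$
\mathcal LC(j)\equiv|j|C(j),\qquad \mathcal LK_k\equiv kK_k-\nu k^2,\qquad \mathcal LY_k\equiv kY_k-\nu\Sigma_k,
$$

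which proves the first two claims. In the same way,

$$
\mathcal LE_k\equiv tE_k+\nu k(t-k)C(t)-\nu kt\,C(t-k)+(t-k)K_kC(t-k).
$$

The second and third terms come from joining the two traces. The last comes from splitting off ${\rm Tr}\,U^{-k}$. For $\widetilde E_k=E_k-\nu kC(t-k)$ we obtain

$$(\mathcal L-t)\widetilde E_k\equiv\nu k(t-k)C(t)+(t-k)(K_k-\nu k)C(t-k).$$

Both terms on the right are annihilated by $\mathcal L-t$ modulo $\mathcal F_1$, since joining $C(t-k)$ to ${\rm Tr}\,U^{\pm k}$ creates no neutral trace. Thus $(\mathcal L-t)^2\widetilde E_k\in\mathcal F_1$.

In terms of the corrected quantities,

$$
R_t=\sum_{k=1}^{t-1}(t-k)(\widetilde E_k+\widetilde E_k^*-2\widetilde Y_k)-\nu\sum_{|j|<t}(t-|j|)(t-2|j|-1)C(j).
$$

Applying Eq. (5) to each term of $\Phi_t$ gives

$$(\mathcal L-\lambda)\Phi_t\equiv-\Big[1+\frac{\epsilon(2t-1)}N\Big]\Sigma_t\pmod{\mathcal F_2}.$$

On $\Psi_t$, modulo $\mathcal F_1$, the operator $\mathcal L-\lambda$ multiplies $\widetilde Y_k$ by $k-t$ and $C(j)$ by $|j|-t$. When these contributions are added, all the $C(j)$ and $\widetilde Y_k$ cancel:

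$$(\mathcal L-\lambda)F_t\equiv N^{-2}\sum_{k=1}^{t-1}(t-k)(\widetilde E_k+\widetilde E_k^*)\pmod{\mathcal F_3}.$$

Therefore $(\mathcal L-\lambda)^3F_t\in\mathcal F_3$. Each term in the binomial expansion of $(\mathcal L-t)^5=(\mathcal L-\lambda+\epsilon t^2/N)^5$ contains either $(\mathcal L-\lambda)^3$ or $N^{-3}$. ∎

## 3 Many-body circuit

Consider an open chain of $L\ge2$ sites. Let $\Omega\subset\{\pm1\}^L$ be a set of $D$ spin configurations, for instance a magnetisation sector. The Hilbert space is $\mathcal H=\mathbb C^\Omega\otimes(\mathbb C^q)^{\otimes L}$, of dimension $N=Dq^L$.

For each bond $b=(x,x+1)$ and each value $\xi$ of its two spins, draw an independent Haar unitary $u_b^\xi\in U(q^2)$ acting on its two colours. Set

$$
G=\sum_{\eta\in\Omega}|\eta\rangle\langle\eta|\otimes\prod_{b\ \rm even}u_b^{\eta|_b}\prod_{b\ \rm odd}u_b^{\eta|_b}.
$$

Let $W$ be a deterministic unitary on $\mathbb C^\Omega$. The Floquet operator, which is the same in every period, is

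$$U=GW\quad(\beta=2),\qquad\qquad U=GWG^T\ \text{ with }W=W^T\quad(\beta=1).$$

It is a local circuit whenever $W$ is one. The observable $A$ is multiplication by a real function $a(\eta)$ with $|a|\le1$ and $\sum_\eta a(\eta)=0$.

The matrix $T(\eta',\eta)=|W(\eta',\eta)|^2$ is doubly stochastic. Let $\Pi$ be the matrix with all entries $1/D$, and write $\|M\|=\max_\eta\sum_{\eta'}|M(\eta',\eta)|$. Our only dynamical assumption is the classical mixing bound

$$\|T^n-\Pi\|\le\Lambda e^{-\gamma n}\quad(n\ge0),\qquad \Lambda\ge1,\quad0<\gamma\le1. \tag{6}$$

Put $\Theta=L\Lambda/\gamma$ and $Z=(1-T+\Pi)^{-1}$. Viewing $a$ as a diagonal matrix, define

$$
C_0(t)={\rm Tr}(a\Pi a\,T^{|t|}),\qquad\chi=\sum_{j\in\mathbb Z}C_0(j),
$$

$$
B=2\nu\,{\rm Tr}[aZa(Z-1)]-\sum_{j\in\mathbb Z}\big[\nu(2|j|+1)+\epsilon\big]C_0(j). \tag{7}
$$

Thus $C_0$ is the stationary autocorrelation function of $a$ in the Markov chain.

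**Theorem 1.** *There is an absolute constant $\kappa\ge2$ such that the following holds for $\beta=1,2$. Assume Eq. (6) and $q\ge\Theta^\kappa$. Then there are an even summable sequence $\Gamma_{\rm d}$, with sum $\chi_q$, and a number $B_q$ such that, for all integers $1\le t\le q^{1/\kappa}$,*

$$
\left|\,\overline C(t)-\Gamma_{\rm d}(t)-\frac{\epsilon\chi_q}N-\frac{\nu\chi_q\,t+B_q}{N^2}\right|\le N^{-5/2}, \tag{8}
$$

$$
|\Gamma_{\rm d}(t)-C_0(t)|\le q^{-1/2}e^{-\gamma t},\qquad|\chi_q-\chi|\le q^{-1/2},\qquad|B_q-B|\le Dq^{-1/2}. \tag{9}
$$

*For the same times,*

$$|\overline{K_t}-\nu t\,{\rm Tr}\,T^t|\le Dq^{-1/2}e^{-\gamma t}+N^{-1/2}. \tag{10}$$

The term $\Gamma_{\rm d}$ falls below the error in Eq. (8) once $t\ge3\gamma^{-1}\ln N$. This time is well inside the allowed window when $q$ is large and $q\ge\Theta^{2\kappa}$. Beyond it, only the constant and the ramp remain. For $T=\Pi$, the values of $\chi$ and $B$ reduce to those in Eq. (2).

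For an example in either class, take $\Omega=\{\pm1\}^L$, $a(\eta)=\eta_x$ and $W=\bigotimes_y e^{i\vartheta(S_y^++S_y^-)}$, with fixed $0<\vartheta<\pi/4$. The chain $T$ flips the spins independently, so Eq. (6) holds with $\Lambda=L$ and $\gamma$ independent of $L$. Here $C_0(t)=(\cos2\vartheta)^{|t|}$ and $\chi=\cot^2\vartheta$.

The proof separates estimates from cancellations. We first show that each coefficient of the $1/q$ expansion is a polynomial in $t$ plus a decaying term, with explicit bounds. We then determine the polynomials exactly from Lemma 1.

### 3.1 Expansion in 1/q

In this subsection and the next two, $L$, $W$ and $a$ are fixed and $q$ is a variable.

A product of traces is a tensor network containing copies of $G$ and of $G^*$, which we call *forward* and *backward slots*. Each slot has an input leg and an output leg. The legs are joined in pairs by *links*, which act trivially on the colours. Multiplying all gates of one bond by a common phase shows that the average vanishes unless there are equally many slots, say $n$, of each kind.

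For Haar $u\in U(d)$ with $d\ge n$, the Weingarten formula [15] has the convergent form [16]

$$
\overline{\prod_{s=1}^nu_{i_sj_s}u^*_{i'_sj'_s}}=d^{-n}\sum_{\sigma\in S_n}\ \sum_{\ell\ge0}\ \sum_{\theta_1,\dots,\theta_\ell}(-d)^{-\ell}\prod_s\delta_{i_s,i'_{\sigma(s)}}\delta_{j_s,j'_{\tau(s)}} .
$$

Here $\tau=\sigma\theta_1\cdots\theta_\ell$, and the $\theta_i$ are transpositions whose larger entries are weakly increasing.

We apply this formula to every gate. A *diagram* is a choice of $\sigma_b$ and of such a sequence of $\ell_b$ transpositions for each bond $b$. It determines the permutations $\tau_b$. Since gates with different controls are independent, the forward and backward spins obey

$$
\eta'_{\sigma_b(s)}|_b=\eta_s|_b,\qquad\eta_s|_b=\eta_{s'}|_b\ \text{ for each transposition }(s\,s')\text{ of bond }b. \tag{11}
$$

In particular, the forward spins and the backward spins determine each other. The sum over spins gives a *spin weight*, which does not depend on $q$.

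At site $x$, the input legs are paired by the $\tau$ of the first gate acting there, and the output legs by the $\sigma$ of the last one. Call this pairing of legs $\phi_x$, and let $l_x$ be the number of loops it forms with the links. If gate $b$ and then gate $b'$ act on $x$, let $d_x$ be the transposition distance between $\sigma_b$ and $\tau_{b'}$. The indices between the two gates then give $q^{n-d_x}$. At the two ends of the chain put $d_x=0$. Altogether, the spin weight is multiplied by

$$
(-1)^{\sum_b\ell_b}\prod_xq^{\,l_x-n-e_x},\qquad e_x=d_x+\sum_{b\ni x}\ell_b. \tag{12}
$$

We write $[F]_k$ for the coefficient of $q^{-k}$ in the resulting series for $\overline F$.

**Lemma 2.** *If $F\in\mathcal F_s$, then $[F]_k=0$ for $k<sL$.*

*Proof.* Consider a product of $r$ traces. A trace without slots is neutral and $O(N)$, so we may assume that there are none.

At site $x$, the input pairing can be made equal to the output pairing by at most $e_x$ transpositions. Each changes $l_x$ by at most one. Hence $l_x-e_x\le v$, where $v$ is the new number of loops.

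Regard each trace as a polygon whose sides are its slots, and glue the sides by the output pairing. The result is a closed surface with $r$ faces, $n$ edges and $v$ vertices. Each component has Euler characteristic at most 2, so

$$v-n\le\sum_{\rm components}(2-\#\text{faces}).$$

A component with one face comes from a neutral trace. By Eq. (12), the average is therefore $O(q^{L\,\#\{\text{neutral traces}\}})$. ∎

### 3.2 Ladders and late times

Let $X_t$ be one of $C(t)$, $K_t$, $Y_t$, so that $n=\nu t$. Put $D_*=1$ in the first case and $D_*=D$ in the others.

For $K_t$ and $Y_t$, the forward slots form a closed chain, and so do the backward slots. For $\beta=2$, each forward link joins an output to an input and carries $W$. For $\beta=1$, forward links between inputs carry $W$ and those between outputs carry the identity. We *mark* the first slot of each chain, which for $Y_t$ is adjacent to $A$.

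For $C(t)=N^{-1}\sum_{ij}A_{ii}A_{jj}|(U^t)_{ij}|^2$ the two chains are open. We close each with a marked auxiliary slot whose legs carry $i$ and $j$. The two auxiliary slots are paired, leg by leg, in every diagram. Together they carry the spin kernel $a\Pi a$, which absorbs the factor $1/D$.

Let $m\le2t+1$ be the number of forward slots, including any auxiliary one. The $2m$ forward legs carry two perfect matchings: the forward links, and the backward links pulled back by $\phi_x$. Write $l_x=m-d'_x$. Then $d'_x\ge0$, and the two matchings are related by $d'_x$ *switches*, each of which re-pairs the four ends of two pairs. By Eq. (12), a diagram contributes $\pm q^{-k}$ times its spin weight, where its *order* is

$$k=\sum_x(e_x+d'_x).$$

The diagrams of order zero are the isomorphisms between the two chains that respect inputs and outputs. For $C(t)$ there is one. For $K_t$ and $Y_t$ there are $t$ rotations, and also $t$ reflections if $\beta=1$. Hence

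$$
[C(t)]_0=C_0(t),\qquad[K_t]_0=\nu t\,{\rm Tr}\,T^t,\qquad[Y_t]_0=\nu\sum_{r=0}^{t-1}{\rm Tr}(aT^raT^{t-r}). \tag{13}
$$

From now on, implied constants in exponents are absolute.

**Lemma 3.** *(a) There are at most $m(Lm^2)^k$ diagrams of order $k$. Each has spin weight of modulus at most $D_*$.*

*(b) Assume Eq. (6). For $k<3L$ and all $t\ge1$, one has $[X_t]_k=P_k(t)+r_k(t)$, where $P_k$ is a polynomial and*

$$|r_k(t)|\le D_*(\Theta t)^{O(k+1)}e^{-\gamma t}.$$

*Proof.* **Counting.** List the transpositions of each bond, $d_x$ transpositions relating the two permutations at each interior site, and the $d'_1$ switches at site 1. The list has at most $k$ entries. Including their locations and padding with blanks, there are at most $(Lm^2)^k$ lists.

A list determines the pull-back by $\phi_1$ of both the backward links and the backward slots. Since the backward chain is a single cycle, $\phi_1$ is then fixed by the image of one output leg, for which there are at most $m$ choices. The list then determines the whole diagram.

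**Skeletons.** We contract long parallel stretches, as is common in the moment method (see e.g. [17]). Call an unmarked forward slot *plain* if it occurs in no bond's transpositions and all the $\sigma_b$ send it to the same unmarked backward slot, its partner. At most $2\sum_xe_x+2$ forward slots are not plain.

A *rung* is a link between two plain slots that $\phi_1$ maps to a link. A *ladder* is a maximal run of plain slots joined by rungs. At most $2d'_1$ links fail to be mapped to links, so there are $r\le2k+2$ ladders.

If a ladder has more than $\nu$ slots, delete $\nu$ consecutive ones together with their partners. This lowers $t$ by one. It preserves the ordering of the transpositions and all the $\ell_b$ and $d_x$. It lowers both $m$ and $l_x$ by $\nu$, so it also preserves $d'_x$. The sign and the order are thus unchanged.

Repeating this gives a *skeleton*, in which no ladder has more than $\nu$ slots. A skeleton has at most $6k+6$ forward slots. Every diagram arises in exactly one way from a skeleton, by inserting $n_i\ge0$ periods into its $i$-th ladder for each $i$.

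**Spin weights.** A plain slot and its partner have equal spins, subject to no other constraint in Eq. (11). Each inserted period therefore contributes a factor $T$, and the spin weight equals $w(T^{n_1},\dots,T^{n_r})$. The multilinear form $w(M_1,\dots,M_r)$ is defined from the skeleton as follows. One slot of the $i$-th ladder is given separate spins on its two legs, shared with its partner and weighted by $M_i$.

We claim that

$$|w(M_1,\dots,M_r)|\le D_*\prod_i\|M_i\|, \tag{14}$$

where the $M_i$ are taken symmetric if $\beta=1$. Let $f$ and $f'$ be the products of matrix elements along the forward and backward links. Use $|ff'|\le\frac12(|f|^2+|f'|^2)$ and $|a|\le1$.

The forward spins determine the backward ones, so in the term with $|f|^2$ we may sum freely over the forward spins alone. This gives the trace of a product of copies of $T$ and of the entrywise moduli $|M_i|$, which is at most $D\prod_i\|M_i\|$. For $C(t)$ the product also contains $\Pi$, which removes the factor $D$. The term with $|f'|^2$ is treated along the backward chain. This proves Eq. (14) and part (a).

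**Late times.** For small $|z|$ we have

$$
\sum_{t\ge1}[X_t]_kz^t=\sum_{\rm skeletons}\pm z^{t_0}\,w\big(M(z),\dots,M(z)\big),\qquad M(z)=\frac\Pi{1-z}+\sum_{n\ge0}z^n(T^n-\Pi),
$$

where $t_0\le6k+6$ is the time of the skeleton. The right side is meromorphic in $|z|<e^\gamma$, with its only possible pole at $z=1$.

In Cauchy's formula for $[X_t]_k$, move the contour to $|z|=e^{\gamma-\gamma/(2t)}$. The pole contributes a polynomial $P_k(t)$. On the new contour, $\|M(z)\|\le6\Lambda t/\gamma$ and $|z|^{-t}\le2e^{-\gamma t}$. For $k<3L$, part (a) gives at most $L^{O(k+1)}$ skeletons. Eq. (14) now proves (b). ∎

### 3.3 Cancellation of the non-decaying terms

The polynomials $P_k$ come from long ladders in the stationary state. The Laplacian does not see such ladders, whereas Lemma 1 says that it acts essentially as multiplication by $t$. These two facts will fix the polynomials.

**Lemma 4.** *Assume Eq. (6). For fixed $j,k\ge0$, one has $[\mathcal L^jX_t]_k=O(t^{2k+1})$. The constant may depend on $j,k,L,W$, but the exponent does not depend on $j$.*

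*Proof.* The flow defining $\partial_H$ is induced by $G\mapsto e^{isH}G$. Applying $\mathcal L^j$ therefore inserts $\mathsf L^j$ on the output legs of $G^{\otimes n}\otimes G^{*\otimes n}$, where $\mathsf L$ is the normalised Casimir operator

$$
\nu\,\mathsf L=n+\frac1N\sum_{\text{same kind}}{\rm swap}-\frac1N\sum_{\text{opposite kinds}}|\omega\rangle\langle\omega| .
$$

The sums run over pairs of slots, and $|\omega\rangle=\sum_i|ii\rangle$ represents the identity operator on $\mathcal H$.

Fix a diagram. Each plain slot and its partner carry, as a tensor factor, the orthogonal projector $\mathsf P$ onto the operators that multiply by a function of $\eta$. Write $\mathsf P=\mathsf E+\mathsf P'$ with $\mathsf E=N^{-1}|\omega\rangle\langle\omega|$, and expand over all plain slots. The three projectors have the same colour part.

The projector $\mathsf E$ commutes with $g\otimes g^*$ for every unitary $g$. Hence it commutes with $\mathsf L$ and, being symmetric, can be slid across any rung. Since $\mathsf E\mathsf P'=\mathsf P'\mathsf E=0$, a term vanishes unless each ladder carries only $\mathsf E$ or only $\mathsf P'$. This leaves at most $2^r$ terms.

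Take one of them, and let $h$ be the number of forward slots carrying $\mathsf P'$. Because $|\omega\rangle$ is invariant, $\mathsf L$ reduces to the Casimir operator of the slots that do not carry $\mathsf E$. For a diagram of order at most $k$, there are at most $h+2k+2$ such slots of each kind. So $\mathsf L^j$ is a sum of $O((h+1)^{2j})$ products, each of at most $j$ factors $N^{-1}{\rm swap}$ or $N^{-1}|\omega\rangle\langle\omega|$.

Each factor reconnects two lines at every site. It creates at most one colour loop per site, which is compensated by $N^{-1}$. The order of a diagram therefore never decreases, and only diagrams of order at most $k$ contribute to the coefficient.

Each product touches at most $2j$ slots, so it cuts the ladders into a bounded number of untouched runs. A run of $i$ periods gives $\Pi$ if it carries $\mathsf E$, and $T^i-\Pi$ if it carries $\mathsf P'$. The rest of the spin network has bounded size. By Eq. (6), the spin weight is $O(e^{-\gamma h/2})$.

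Each diagram thus contributes $O(\sup_h(h+1)^{2j}e^{-\gamma h/2})=O(1)$. By Lemma 3(a), there are $O(t^{2k+1})$ relevant diagrams. ∎

**Proposition 5.** *Assume Eq. (6). As $t\to\infty$,*

$$[F_t]_k\to0\quad(k<3L),\qquad[\widetilde Y_t]_k\to0\ \text{ and }\ [K_t-\nu t]_k\to0\quad(k<L).$$

*Proof.* Fix $k<3L$. Choose a polynomial $Q(y)$ that is divisible by $y^{2k+4}$ and congruent to 1 modulo $(y-1)^5$. By Lemma 1, $F_t-Q(\mathcal L/t)F_t\in\mathcal F_3$. Lemma 2 then gives, for each $t$, the exact equality

$$[F_t]_k=[Q(\mathcal L/t)F_t]_k .$$

Now $F_t$ is a combination of the $C(j)$ and $Y_j$ with $j\le t$, multiplied by nonnegative powers of $1/N$. The moduli of its coefficients sum to $O(t^2)$. By Lemma 4, the right side is $O(t^{2}\,t^{2k+1}\,t^{-2k-4})=O(1/t)$. The other two claims follow in the same way, with $\mathcal F_1$ in place of $\mathcal F_3$. ∎

These limits are not uniform in $L$. This costs nothing, because we use them only to identify polynomials.

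### 3.4 Two-time correlations and SFF in the circuit

*Proof of Theorem 1.* Let $P_k$ and $r_k$ refer to $X_t=C(t)$. Extend $r_k$ evenly, with $r_k(0)=[C(0)]_k$, and define

$$
\Gamma_{\rm d}(t)=\sum_{k<3L}r_k(t)q^{-k},\qquad\chi^{(k)}=\sum_{j\in\mathbb Z}r_k(j),\qquad\chi_q=\sum_{k<3L}\chi^{(k)}q^{-k}.
$$

We have $\sum_{j\ge1}j^pe^{-\gamma j}\le(O(p)/\gamma)^{p+1}$ for $p\geq1$. Since $k<3L$, Lemma 3(b) gives $|\chi^{(k)}|\le\Theta^{O(k+1)}$.

Let $0\le k<L$. We apply Proposition 5 to Eq. (4) at the orders $k$, $L+k$ and $2L+k$, using that a polynomial which tends to zero vanishes. The first two orders give, in turn,

$$P_k=0,\qquad P_{L+k}=\epsilon\chi^{(k)}/D. \tag{15}$$

Since $P_k=0$, the sequence $[\widetilde Y_j]_k$ is a polynomial in $j$ plus decaying terms controlled by Lemma 3(b). By Proposition 5 the polynomial vanishes, so

$$|[\widetilde Y_j]_k|\le D(\Theta j)^{O(k+1)}e^{-\gamma j}. \tag{16}$$

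We may therefore define

$$
B^{(k)}=2\sum_{j\ge1}[\widetilde Y_j]_k-\sum_{j\in\mathbb Z}\big[\nu(2|j|+1)+\epsilon\big]r_k(j),\qquad B_q=\sum_{k<L}B^{(k)}q^{-k}, \tag{17}
$$

and $|B^{(k)}|\le D\,\Theta^{O(k+1)}$. As $t\to\infty$, Eqs. (4) and (15) give

$$
[\Phi_t]_{L+k}=\chi^{(L+k)}+\frac{2\epsilon(t-1)\chi^{(k)}}D+o(1),\qquad
[\Psi_t]_k=\big(\nu t-2\epsilon(t-1)\big)\chi^{(k)}+B^{(k)}+o(1).
$$

The order $2L+k$ therefore yields

$$
P_{2L+k}(t)=\frac{\epsilon\chi^{(L+k)}}D+\frac{\nu\chi^{(k)}t+B^{(k)}}{D^2}. \tag{18}
$$

It remains to sum the series. By Eqs. (15) and (18), the sum $\sum_{k<3L}P_k(t)q^{-k}$ agrees with $\epsilon\chi_q/N+(\nu\chi_qt+B_q)/N^2$, except for terms that contain a $\chi^{(k)}$ and at least $3L$ powers of $1/q$. By Lemma 3(a), the diagrams of order at least $3L$ contribute at most $2m(Lm^2/q)^{3L}$.

Both errors are at most $(\Theta t)^{O(L)}q^{-3L}$. Since $\Theta t\le q^{2/\kappa}$ and $N\le q^{(1+1/\kappa)L}$, their sum is at most $N^{-5/2}$ when $\kappa$ is large. This proves Eq. (8).

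By Eq. (13), $r_0=C_0$ and $\chi^{(0)}=\chi$. Substituting $T^r=\Pi+(T-\Pi)^r$ for $r\ge1$ in Eq. (13) gives

$$[\widetilde Y_j]_0=\nu\sum_{r=0}^{j-1}{\rm Tr}\big[a(T-\Pi)^ra(T-\Pi)^{j-r}\big].$$

Summing over $j$ shows that $B^{(0)}=B$. Eq. (9) follows, because $\sum_{k\ge1}(\Theta t)^{O(k+1)}q^{-k}\le q^{-1/2}$ for large $\kappa$.

Finally, by Proposition 5, the polynomial part of $[K_t]_k$ vanishes for $1\le k<L$. Bounding these orders by Lemma 3(b), and the higher ones by Lemma 3(a), gives Eq. (10). ∎

### 3.5 The XY chain and its characteristic time scales

We now take $\beta=2$, $L$ even, and $\Omega$ the sector of zero magnetisation. The observable is the boundary spin $a(\eta)=\eta_1$, and

$$
W=\prod_{x\ \rm even}w_x\prod_{x\ \rm odd}w_x,\qquad w_x=\exp\Big[\frac{i\pi}4\big(S_x^+S_{x+1}^-+S_x^-S_{x+1}^+\big)\Big].
$$

Then $U$ is a nearest-neighbour circuit of depth four that conserves the magnetisation.

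**Theorem 2.** *In this model, let $L$ exceed an absolute constant and let $q\ge L^{5\kappa}$. Then Theorem 1 applies with $e^{-\gamma}=\cos^2(\pi/L)$, and the following hold.*

1. *The ramp coefficient satisfies $|\chi_q-(2L-1)/3|\le q^{-1/2}$.*
2. *Within $1\le t\le q^{1/\kappa}$, the function $\overline C(t)$ strictly decreases up to $\gamma^{-1}(2\ln N-4\ln L)$ and strictly increases from $2\gamma^{-1}\ln N$ on. As $L\to\infty$, its minimum in this window is at*
$$t_{\rm dip}=(1+o(1))\,\frac{2L^2}{\pi^2}\ln N .$$
3. *The constant satisfies $B_q\ge(3/2)^L/L$.*

*Proof.* **The Markov chain.** Each bond carries exactly one gate of $W$. On an open chain, the initial and final configurations fix the magnetisation transferred across each bond, and hence the intermediate configuration. There is thus no interference. The chain $T$ exchanges the two spins of each odd bond with probability $1/2$, and then does the same on the even bonds.

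We verify Eq. (6) with Wilson's monotone coupling [18]. An update of bond $x$ sets the height $h_x=\sum_{y\le x}\eta_y$ to its largest or smallest allowed value, according to a fair coin. With common coins, this preserves the order of height profiles. In expectation it replaces $h_x$ by $(h_{x-1}+h_{x+1})/2$.

The gap between the highest and lowest profiles starts at $2\min(x,L-x)\le L\sin(\pi x/L)$. After $n\ge1$ periods, its mean is therefore at most $L\cos^{2n-1}(\pi/L)$ at each $x$. A nonzero gap is at least 2, so a union bound gives

$$\|T^n-\Pi\|\le L^2\cos^{2n-1}(\pi/L).$$

Thus Eq. (6) holds with $\Lambda=2L^2$. Since $\gamma\ge\pi^2/L^2$, we have $\Theta\le L^5$.

**The ramp.** Follow the label that starts at site 1, and record after each layer the bond containing it. In the even layers, count sites 1 and $L$ as bonds 0 and $L$. This record is a simple random walk on $\{0,\dots,L\}$, reflected at the ends. Its return probability after $2t$ steps is $L^{-1}\sum_{j=0}^{L-1}\cos^{2t}(\pi j/L)$.

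Distinct spins have covariance $-1/(L-1)$, so

$$C_0(t)=\frac1{L-1}\sum_{j=1}^{L-1}\cos^{2|t|}(\pi j/L). \tag{19}$$

The identity $\sum_{j=1}^{L-1}\sin^{-2}(\pi j/L)=(L^2-1)/3$ gives $\chi=(2L-1)/3$. This proves claim 1.

**The dip.** Eq. (19) gives

$$8L^{-3}e^{-\gamma t}\le C_0(t)-C_0(t+1)\le e^{-\gamma t}.$$

By Theorem 1, $\overline C(t+1)-\overline C(t)$ equals $C_0(t+1)-C_0(t)+\chi_q/N^2$, up to an error of at most $2q^{-1/2}e^{-\gamma t}+2N^{-5/2}$. It is therefore negative when $e^{-\gamma t}\ge L^4N^{-2}$, and positive when $e^{-\gamma t}\le N^{-2}$. Both thresholds are $O(L^3\ln q)$, so they lie inside the window. Since $\gamma\sim\pi^2/L^2$ and $\ln L=o(\ln N)$, claim 2 follows.

**The constant.** The second sum in Eq. (17) contributes at most $L^{O(1)}$ to $B_q$ in modulus. By Eq. (16), the terms $j>L^4$ of the first sum contribute at most $DL^{O(1)}e^{-\gamma L^4/2}\le1$.

For $j\le L^4$, Lemma 3(a) shows that $\sum_{k<L}[\widetilde Y_j]_kq^{-k}$ is within 1 of the full average of $\widetilde Y_j$. Since $Y_j\ge0$ and $|\Phi_j|\le2j$, we obtain

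$$B_q\ge2\,\overline{Y_1}-L^{O(1)}.$$

There is a single diagram for $Y_1$. It gives

$$\overline{Y_1}={\rm Tr}\,T=\sum_{\eta\in\Omega}2^{-\#\{x:\ \eta_x\ne\eta_{x+1}\}}.$$

Let $z_M$ be the analogous sum on a half chain with magnetisation $M$. Then $z_M=z_{-M}$ and $\sum_Mz_M=2(3/2)^{L/2-1}$. There are $L/2+1$ values of $M$, so the Cauchy–Schwarz inequality gives

$${\rm Tr}\,T\ge\frac12\sum_Mz_M^2\ge\frac{2(3/2)^{L-2}}{L/2+1}\ge\frac{(3/2)^L}L .$$

Claim 3 follows for large $L$. ∎

By Eq. (10), the SFF of this chain is already on its ramp at $t=L^3$. The dip of the correlator comes later, at a time of order $L^3\ln q$.

The constant has a simple interpretation. The traces ${\rm Tr}\,AU^j$ are the Fourier coefficients of the quasi-energy profile of $A$. They all have mean zero, so on average $A$ has no energy dependence, as Ref. [1] requires. Their variances $\overline{Y_j}$ approach the universal value $\nu\chi$ at large $q$ only after the spins have relaxed. By Eq. (17), the excess accumulated before then stays in the correlator throughout the ramp.

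When $q$ is polynomial in $L$, this constant is larger than the ramp over the whole window. It must then be subtracted for the ramp to be seen, even in the unitary class.

## 4 Summary and Conclusions

We have derived the late-time form of averaged spin correlation functions in a Floquet circuit, assuming classical mixing of the spins, $q\ge\Theta^\kappa$ and $t\le q^{1/\kappa}$. In this regime:

- The ramp of the correlator is the ramp of the SFF multiplied by the Green–Kubo sum $\chi_q$. Time-reversal symmetry doubles it and adds the shift $\chi_q/N$. These predictions of Ref. [1] thus hold without assuming the ETH or any decoupling.
- For the boundary spin of the XY chain with $\beta=2$, diffusion makes the ramp coefficient proportional to $L$ and places the dip at approximately $(2L^2/\pi^2)\ln N$.
- There is a further constant $B_q/N^2$, absent from Eq. (1). In the same chain, $B_q$ is exponentially large in $L$.

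The method does not reach the plateau, since our control of the expansion ends long before the Heisenberg time. It also leaves open fixed $q$, time-independent Hamiltonians, and the fluctuations of a single sample. A natural next step is to extend Lemma 1 and the ladder estimates to words with more than two observables, which would give access to those fluctuations and to multi-time correlations.
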